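# Tracking the Most Influential Nodes in Sublinear Update Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to keep track of influential nodes under the Linear Threshold model while edge weights rise and fall. Existing algorithms with quality guarantees store a sample of reverse reachable sets. On some $n$-node networks they need $\Omega(n)$ time per update, which is about the cost of starting over. We give the first algorithms that are truly sublinear on every network. One maintains a node whose influence is at least $1-\epsilon$ times the maximum, in $\tilde O(\sqrt n)$ amortized time per update. The other maintains a $(1-1/e-\epsilon)$-approximate seed set for influence maximization, for any budget $k$, in $\tilde O(\min\{n^{3/4},n/k\})$ amortized time. The main tool is a maximum principle: influence cannot concentrate inside a level set of PageRank, so a nearly best node can be found by inspecting a few positions on a few sampled paths. In contrast, tracking the top $k$ individuals to within any constant factor needs nearly linear update time under the Strong Exponential Time Hypothesis (SETH).

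## 1. Introduction

A service that recommends influential accounts, or chooses the seeds of a campaign, works on a network that never stops changing. Users begin and cease to interact, and the strength of each tie drifts. The service needs a good answer after every change, at a cost well below that of computing the answer again.

Yang, Wang, Pei and Chen [22] formulated this task for streams of edge weight updates. They maintain a sample of reverse reachable (RR) sets and estimate each influence to within $\epsilon n$. Later work [23] obtains relative error and supports influence maximization. These papers bound the number of samples, but a single sample can be large. If the network is a directed path and its middle edge is switched on and off, every update changes a constant fraction of the RR sets by $\Omega(n)$ nodes each. Static influence maximization takes only nearly linear time [3, 19, 24], so in the worst case little is gained.

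For the Independent Cascade (IC) model, Peng [17] showed under SETH that nearly linear update time is unavoidable. We show that the Linear Threshold (LT) model behaves differently. Our results hold on arbitrary directed networks, for a stream that is fixed in advance.

- **The most influential node** can be tracked to within a factor $1-\epsilon$ in $\tilde O(\sqrt n)$ amortized time per update (Theorem 1).
- **Influence maximization** with any budget $k$ can be maintained to within $1-1/e-\epsilon$ in $\tilde O(\min\{n^{3/4},n/k\})$ amortized time (Theorem 2).
- **The top $k$ individuals** cannot be tracked to within any constant factor in truly sublinear time unless SETH fails (Theorem 3).

To our knowledge, no sublinear update bound was known for the first two problems at any constant approximation ratio.

When the optimal influence per seed is small, we show that RR sets can be cut short. When it is large, few RR sets are needed, and dynamic trees can hold them implicitly. We can then estimate the influence of any given node quickly, but we do not know which node to ask about. Our main contribution is a way to find that node. For a single seed, it suffices to inspect the first node at which a sampled walk enters each level set of PageRank. For several seeds, the marginal gain can peak anywhere along a path. We locate the peak by a binary search that temporarily splices parts of the path out of the network.

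Section 2 discusses earlier work and Section 3 sets up the framework. Section 4 explains how RR sets are updated. Sections 5, 6 and 7 prove the three theorems, and Section 8 concludes.

## 2. Related Work

Kempe et al. [13] formulated influence maximization and gave the live-edge description of the LT model. LT influence is #P-hard to compute and can be written as a sum over simple paths [4, 8]. RR sampling is due to Borgs et al. [3] and was refined by Tang et al. [21]. Seddighin [19] and Zhang [24] recently removed the factor $k$ from its running time. Guo et al. [9] and Zhang [24] shorten RR searches by reserving some seeds. Our Lemma 2 is in that spirit, although its reserved set appears only in the analysis.

Dynamic RR samples were developed in [16, 22, 23], without sublinear worst-case guarantees. Peng [17] obtained $\tilde O(k)$ amortized time for networks that only grow. Dynamic submodular maximization [5, 14, 15] concerns a fixed function on a changing ground set. Here one update can change the value of every seed set.

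One point of comparison needs care. Peng [17] also states his SETH lower bound for the LT model. In the model of Section 3, thresholds are independent and uniform, every node is an eligible seed, and the node set is fixed. In that model, such a bound together with Theorem 2 would refute SETH. We have not examined the LT reduction in [17] and do not identify where it departs from this model. None of our proofs uses it.

Several of our tools are borrowed. Dynamic trees are due to Sleator and Tarjan [20]. Monte Carlo estimation of PageRank is standard; see [2], and see [12, 18] for limits on maintaining random-walk quantities dynamically. Cutting walks at recently updated nodes follows Durfee et al. [7], and periodic recomputation follows Gupta and Peng [10]. The fixed point in Lemma 2 resembles the stable lotteries of Cheng et al. [6]. Theorem 3 adapts Peng's IC reduction.

## 3. Preliminaries

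The notation $\tilde O$ hides factors polynomial in $\log n$ and $1/\epsilon$. "With high probability" (w.h.p.) means with probability at least $1-n^{-c}$ for any prescribed constant $c$. We assume that $\epsilon$ is below a small absolute constant. We also assume $\epsilon\ge1/n$, since otherwise the hidden factor pays for recomputation.

| Notation | Meaning |
|---|---|
| $P(v,u)$ | probability that $v$ selects $u$ as its influencer |
| $I(S)$, $I_u$, $I_{\max}$ | influence of a set, of a node, and of the best node |
| $\mathrm{OPT}$, $O$ | optimal influence with $k$ seeds, and an optimal set |
| $\rho_k$ | $1-(1-1/k)^k$ |
| $T$ | a guess for $\mathrm{OPT}/k$ |
| $K$ | $\lceil C\epsilon^{-2}\ln n\rceil$ for a large constant $C$ |

### 3.1 Linear Threshold Model

The network has a set $V$ of $n$ nodes and initially $m$ edges. As in [22], it has edge weights $w_{uv}\ge0$ and self-weights $w_v\ge0$. Put $W_v=w_v+\sum_u w_{uv}$, and define
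$$P(v,u)=w_{uv}/W_v\quad(u\ne v),\qquad P(v,v)=w_v/W_v,$$
with $P(v,v)=1$ if $W_v=0$. Each node $v$ draws an independent uniform threshold in $[0,1]$. It becomes active once the sum of $P(v,u)$ over active nodes $u$ reaches that threshold. The influence $I(S)$ is the expected number of nodes that end up active when $S$ is seeded.

A *live-edge map* $\varphi:V\to V$ draws each $\varphi(v)$ independently from $P(v,\cdot)$. By [13], $I(S)$ is the expected number of nodes $a$ for which $a,\varphi(a),\varphi^2(a),\dots$ meets $S$.

All walks in this paper follow $P$, so they run against the direction of influence. A *path* is a walk without repeated nodes. A walk $\pi=(x_0,\dots,x_t)$ has $|\pi|=t$ edges and *weight* $p(\pi)=\prod_iP(x_{i-1},x_i)$.

Following $\varphi$ from $a$ until the first repetition gives a path, together with a closing arrow from its last node back to one of its nodes. We call this object a *lasso*, and the target of the closing arrow its *knot*. The nodes of the lasso form the RR set of $a$.

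The weight of a lasso includes its closing arrow, and the *mass* of a set of lassos is their total weight. The lassos beginning with a path $\pi$ have mass $p(\pi)$, and all lassos together have mass $n$. Thus $I(S)$ is the mass of the lassos meeting $S$, and $I_u$ is the total weight of the paths ending at $u$.

We use three consequences.

- The function $I$ is monotone and submodular, so $I(S)\le\max\{1,|S|/k\}\,\mathrm{OPT}$. Also $k\le\mathrm{OPT}\le n$.
- The value $I(S)$ does not depend on the rows of $P$ indexed by $S$.
- For any family $\mathcal P$ of paths ending at $u$, cutting off a suffix gives
$$\sum_{\pi\text{ has a suffix in }\mathcal P}p(\pi)\ \le\ \sum_{\mu\in\mathcal P}I_{\mathrm{start}(\mu)}\,p(\mu).\tag{1}$$

### 3.2 The Polling Method

A *sample* is the lasso of a uniformly random node in a random live-edge map. Given $M$ independent samples, we estimate the mass of a set of lassos by $n/M$ times the number of samples in the set. The following are standard Chernoff bounds. The second uses a union bound over all sets of at most $k$ nodes.

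**Fact 1.** *Let $M=\lceil Kn/T\rceil$.*

*(a) A fixed set of lassos of mass $g$ is estimated w.h.p. with error at most $(\epsilon/5)\max\{g,T\}$.*

*(b) If $\mathrm{OPT}\le4kT$, then w.h.p. the estimates of $I(S)$ for all $|S|\le k$ have error at most $\epsilon kT$. The same holds if only the first $\ell$ nodes of each lasso are considered.*

### 3.3 Influence in Dynamic Networks

An update changes one weight, and hence one row of $P$. We say that the node indexing that row is *updated*. The stream has polynomial length and is independent of the algorithm's random choices. Keeping each row in a balanced search tree lets us change a weight, or sample from a row, in $O(\log n)$ time.

We reduce tracking to a problem at one scale. A *$T$-solver* receives all updates and is occasionally *called*, at times independent of its own randomness. Every call comes with the promise $\mathrm{OPT}\le4kT$. W.h.p. the solver returns a set $S$ with $|S|\le k$ and a number $J$ such that
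$$\rho_k\,\mathrm{OPT}-O(\epsilon kT)\ \le\ J\ \le\ I(S)+O(\epsilon kT).\tag{2}$$
The solver has *cost* $c$ if $j$ updates and $j'$ calls take $\tilde O(c(j+kj'))$ time w.h.p., apart from preprocessing.

For a target budget $k_0$, put $b=\max\{1,\lfloor\epsilon k_0\rfloor\}$ and $k=k_0-b+1$. Take independent solvers with budget $k$ at the scales $T=n/k,\ n/(2k),\dots$ that exceed $1/4$.

**Algorithm 1 (framework).**

1. Initially, and after every $b$ updates, call the solvers in decreasing order of $T$. Stop at the first one that returns $J\ge kT$, and keep its set $S$.
2. Until the next such refresh, output $S$ together with all nodes updated since the last refresh.

**Lemma 1.** *If every solver has cost at most $c$, then w.h.p. Algorithm 1 maintains a $(\rho_k-O(\epsilon))$-approximate set of at most $k_0$ seeds in $\tilde O(c)$ amortized time per update.*

*Proof.* The promise holds at $T=n/k$. If a solver returns $J<kT$, then (2) and $\rho_k\ge1-1/e$ give $\mathrm{OPT}<2kT$. This is the promise for the next scale. Since $\mathrm{OPT}\ge k$, the loop stops at the latest at the first scale $T\le1/2$.

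When it stops, (2) gives $\mathrm{OPT}\ge(1-O(\epsilon))kT$, and hence $I(S)\ge(\rho_k-O(\epsilon))\mathrm{OPT}$. The times at which a solver is called depend only on the solvers at larger scales.

Let $U$ be the set of nodes updated since the refresh, so $|U|\le b-1$. Every superset of $U$ has the same influence now as it had at the refresh. The output therefore has influence at least the old $I(S)$. Adding $U$ to a current optimal set shows that the current optimum for budget $k_0$ is at most $(k_0+b-1)/k=1+O(\epsilon)$ times the old $\mathrm{OPT}$.

Refreshes are $\Omega(\epsilon k)$ updates apart, which gives the time bound. ∎

From now on, $k$ denotes the budget of the solvers.

## 4. Updating RR Sets

We store RR sets in two ways. At small scales we truncate them, and at large scales we keep them implicitly.

### 4.1 Truncated RR Sets

Let $I^\ell(S)$ be the mass of the lassos whose first $\ell$ nodes meet $S$. Let $\mathrm{OPT}^\ell$ be its maximum over sets of at most $k$ nodes.

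**Lemma 2.** *Let $T>1/4$, $\Lambda=8T/\epsilon$ and $\ell=1+\lceil4\Lambda\ln n\rceil$. If $\mathrm{OPT}\le4kT$, then $\mathrm{OPT}^\ell\ge\mathrm{OPT}-5\epsilon kT$.*

*Proof.* For $x\in[0,1]^V$, let $R$ contain each node $v$ independently with probability $x_v$. Write $|x|=\sum_vx_v$ and
$$F_x(z)=\sum_{\pi\text{ ends at }z}p(\pi)\prod_{y\in\pi,\ y\ne z}(1-x_y).$$
Consider the continuous map that replaces each $x_z$ by $x_z+F_x(z)-\Lambda$, clipped to $[0,1]$. By Brouwer's theorem it has a fixed point $x$. At that point, $F_x(z)\ge\Lambda$ whenever $x_z>0$, and $F_x(z)\le\Lambda$ whenever $x_z<1$.

Classifying lassos by their first node in $R$ gives
$$\Lambda|x|\le\sum_zx_zF_x(z)=\mathbb E\,I(R)\le(1+|x|/k)\,4kT.$$
Hence $|x|\le\epsilon k$.

Let $N_j$ be the expected weight of the paths with $j$ nodes that avoid $R$. Split each path with at least $j$ nodes at the first of its last $j$ nodes, say $z$. Only nodes with $x_z<1$ contribute, so $\sum_{i\ge j}N_i\le\Lambda N_j$. These tail sums start at no more than $n^2$ and shrink by a factor $1-1/\Lambda$ at each step. Therefore $N_\ell\le n^{-2}\le\epsilon kT$.

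A lasso meeting $O$ either meets $O\cup R$ within its first $\ell$ nodes, or begins with $\ell$ nodes that avoid $R$. Since $I^\ell$ is submodular,
$$\mathrm{OPT}-\epsilon kT\le\mathbb E\,I^\ell(O\cup R)\le(1+|x|/k)\,\mathrm{OPT}^\ell\le\mathrm{OPT}^\ell+4\epsilon kT.\qquad∎$$

**Lemma 3.** *For $1/4<T\le n/k$ there is a $T$-solver of cost $T$.*

*Proof.* Store $M=\lceil Kn/T\rceil$ samples, each truncated to its first $\ell$ nodes. Also store an inverted index and a priority queue of node counts. Building these at the first call takes $\tilde O(n)$ time, which we count as preprocessing.

Between calls, only record the updated nodes. At a call, take each stored sample that contains such a node, keep its prefix through the first one, and redraw the rest. That prefix has the same distribution in the old and new networks. The result is therefore a collection of independent truncated samples of the current network.

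Run the greedy algorithm for maximum coverage, deleting covered samples from the index, and then undo the deletions. Return the chosen set and the estimate of its value $I^\ell$. Fact 1(b) and Lemma 2 give (2).

At each call, Fact 1(b) also shows that any $k$ nodes meet $O(kK)$ samples. So $j$ nodes updated after that call affect $O((j+k)K)$ samples, and the greedy algorithm deletes $O(kK)$ samples. Each sample is processed in $\tilde O(\ell)=\tilde O(T)$ time. ∎

If every path of positive weight has at most $\ell_0$ nodes, the same proof gives cost $\ell_0$ at every scale. Networks of bounded depth therefore have polylogarithmic update time. The difficulty in the rest of the paper comes from long paths.

### 4.2 Implicit RR Sets

An *implicit sample* consists of a uniformly random start node and an entire live-edge map $\varphi$. Whenever a node $v$ is updated, we redraw $\varphi(v)$. At any fixed time, its lasso is a sample of the current network.

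**Fact 2.** *An implicit sample can be built in $\tilde O(n)$ time. With $\tilde O(1)$ kinds of marks on the nodes, it supports each of the following in $\tilde O(1)$ amortized time:*

- *changing one arrow or one mark;*
- *finding the knot, or the position of a given node on the lasso;*
- *counting the marked nodes in a prefix of the lasso, or selecting the $i$-th one.*

*Proof.* Omit one arrow from every cycle of $\varphi$. Store the remaining rooted forest in dynamic trees with path aggregates [20].

To change $\varphi(v)$, first cut its old arrow. If this breaks a cycle, link the arrow that was omitted from that cycle. Then link the new arrow unless it closes a cycle.

Let $a$ be the start node and $r$ its root. The knot is the lowest common ancestor of $a$ and $\varphi(r)$. The lasso is the tree path from $a$ to $r$, followed by the tree path from $\varphi(r)$ up to but excluding the knot. Every query thus reduces to queries on two tree paths. ∎

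## 5. Tracking the Most Influential Node

Divide the stream into *epochs* of $q=\lceil\sqrt n\rceil$ updates. Let $U$ now denote the set of nodes updated so far in the current epoch. A path is *unchanged* if none of its nodes, except possibly the last, lies in $U$. Such a path has had the same weight throughout the epoch.

### 5.1 Level Sets

A family of paths is *suffix-free* if no member is a proper suffix of another.

**Lemma 4.** *Let $0<\delta<1$. At the start of an epoch we can compute, in $\tilde O(n/\delta)$ time, a family $\mathcal L$ of $\tilde O(1)$ node sets with the following property w.h.p. Every node $u$ has a set $L(u)\in\mathcal L$ containing $u$, and an integer $d(u)\ge1$, such that throughout the epoch:*

*(a) the paths ending at $u$ whose last $d(u)$ edges form an unchanged path have total weight at most $\delta I_{\max}$;*

*(b) every suffix-free family of unchanged paths from $L(u)$ to $u$, each with fewer than $d(u)$ edges, has total weight at most $1+\epsilon$.*

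*Proof.* Work in the network at the start of the epoch. Let $N_j(u)$ be the total weight of the paths with $j$ edges ending at $u$. Then $N_0(u)=1$ and $N_n(u)=0$. Let $d(u)$ be the least $j$ with $N_j(u)\le\delta$. Part (a) follows by applying (1) in the current network.

For each power of two $B<2n$, put $\alpha=\epsilon/B$ and define the unnormalized PageRank
$$\nu_B(y)=\sum_{\text{walks }\omega\text{ ending at }y}(1-\alpha)^{|\omega|}p(\omega).$$
Run $\lceil8Kn/(\delta B)\rceil$ independent walks from uniform start nodes, stopping each with probability $\alpha$ before every step. W.h.p. this takes $\tilde O(n/\delta)$ time. Let $\hat\nu_B(y)$ be $n$ times the average number of visits to $y$ per walk. Its expectation is $\nu_B(y)$.

Call $y$ *visible* if at least $K$ of these walks visit it. W.h.p. every visible node satisfies $\hat\nu_B(y)=(1\pm O(\epsilon))\nu_B(y)$, for two reasons. The number of walks visiting $y$ is binomial, so w.h.p. it is either below $K$ or within a factor $1\pm\epsilon$ of its mean. Given which walks visit $y$, their visit counts are independent and identically distributed geometric variables. A sum of at least $K$ such variables is w.h.p. within a factor $1\pm\epsilon$ of its mean [11].

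Let $\mathcal L$ consist of the sets
$$L_{B,i}=\{y\text{ visible for }B:\ \hat\nu_B(y)\ge(1+\epsilon)^i\}.$$
Since $1\le\nu_B\le n/\alpha$, only $\tilde O(1)$ pairs $(B,i)$ are needed.

Given $u$, choose $B$ with $d(u)\le B<2d(u)$. One walk visits $u$ with probability at least
$$\frac1n\sum_{j<d(u)}(1-\alpha)^jN_j(u)\ \ge\ \frac{\delta B}{4n}.$$
So $u$ is visible w.h.p. Let $L(u)$ be the set $L_{B,i}$ with the largest $i$ that contains $u$. Every $y\in L(u)$ then satisfies $\nu_B(y)\ge(1-O(\epsilon))\nu_B(u)$.

Let $\mathcal P$ be a family as in (b). A walk ending at $u$ has at most one suffix in $\mathcal P$, so
$$\nu_B(u)\ \ge\ \sum_{\mu\in\mathcal P}\nu_B(\mathrm{start}(\mu))(1-\alpha)^{|\mu|}p(\mu)\ \ge\ (1-O(\epsilon))\,\nu_B(u)\sum_{\mu\in\mathcal P}p(\mu).$$
Running the construction with $\epsilon$ divided by a suitable constant gives (b). ∎

The algorithm knows $\mathcal L$. It does not need to know $d(u)$, or which member of $\mathcal L$ is $L(u)$.

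### 5.2 Collecting Candidates

Apply Lemma 4 with $\delta=\epsilon$. A *scout* is an independent walk of $q$ steps in the network as it stands when the scout is launched.

- At the start of an epoch, launch $\lceil Kq/\epsilon\rceil$ scouts from uniform nodes.
- After each update of a node $v$, launch $K$ scouts from nodes drawn from $P(v,\cdot)$.

For every scout and every $L\in\mathcal L$, add the scout's first node in $L$, if there is one, to a candidate set $D$. We empty $D$ at the end of each epoch, so $|D|=\tilde O(q)$.

**Lemma 5.** *At any time when $I_{\max}\ge\epsilon q$, the set $D$ w.h.p. contains a node $y$ with $I_y\ge(1-5\epsilon)I_{\max}$.*

*Proof.* Let $u$ attain $I=I_{\max}$, and put
$$A=\{y\in L(u):I_y<(1-5\epsilon)I\}.$$
Call a path ending at $u$ *clean* if it is unchanged, has at most $q$ edges, and avoids $A$. The *tail* of a path ending at $u$ is its longest unchanged suffix with at most $q$ edges.

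If a path's tail is not clean, let $\mu$ be its suffix starting at its last node in $A$. This suffix is unchanged. By Lemma 4(a), the paths with $|\mu|\ge d(u)$ weigh at most $\epsilon I$. The other suffixes $\mu$ form a suffix-free family, because each has only its first node in $A$. By (1) and Lemma 4(b), the corresponding paths weigh at most $(1+\epsilon)(1-5\epsilon)I$. Hence the paths with clean tails weigh at least $\epsilon I$.

Let $c(a)$ be the total weight of the clean paths starting at $a$, and put $c=\sum_ac(a)$. A clean tail arises in one of three ways.

1. It is the whole path. Such paths weigh at most $c\le Ic/(\epsilon q)$.
2. It has $q$ edges. Then the last $j$ edges form a clean path for every $j=1,\dots,q$. Applying (1) for each $j$ and averaging bounds the weight by $Ic/q$.
3. It is preceded by a node of $U$. By (1), such paths weigh at most $Ic'$, where $c'=\sum_{v\in U}\sum_aP(v,a)c(a)$.

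Consequently $2c/(\epsilon q)+c'\ge\epsilon$.

Clean paths are unchanged, so a scout launched from $a$ during this epoch begins with a clean path with probability $c(a)$. Consider the initial scouts, and those launched at the latest update of each $v\in U$. The expected number that begin with a clean path is at least
$$\frac{Kq}{\epsilon}\cdot\frac cn+Kc'\ \ge\ K\Big(\frac c{\epsilon q}+c'\Big)\ \ge\ \frac{\epsilon K}2 .$$
The scouts are independent, so w.h.p. one of them does. Since $u\in L(u)$, that scout's first node in $L(u)$ lies on the clean path. It therefore belongs to $D$ and not to $A$. ∎

**Theorem 1.** *Under the LT model, a node of influence at least $(1-\epsilon)I_{\max}$ can be maintained w.h.p. in $\tilde O(\sqrt n)$ amortized time per update, after $\tilde O(m+n^{3/2})$ preprocessing.*

*Proof.* Take $k_0=k=1$, so $\rho_k=1$. For $T<\sqrt n$, use Lemma 3.

For $T\ge\sqrt n$, maintain $D$ and $M=\lceil Kn/T\rceil=\tilde O(\sqrt n)$ implicit samples in which $D$ is marked. At a call, list the marked nodes on all $M$ lassos. Return a most frequent candidate and its estimated influence. If there is none, return any node and $J=0$.

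If $I_{\max}\ge\epsilon q$, Lemma 5 and Fact 1 give (2). Otherwise $I_{\max}\le2\epsilon T$, and the lower bound in (2) is trivial.

Computing the level sets, running the scouts and changing the marks take $\tilde O(n)$ time per epoch. An update redraws $M$ arrows. Under the promise, every node lies on $O(K)$ lassos w.h.p., so a call takes $\tilde O(M+|D|)=\tilde O(\sqrt n)$ time. Apply Lemma 1 and rescale $\epsilon$. ∎

## 6. Tracking a Seed Set

We now implement the greedy algorithm at a large scale $T$. Assume $\mathrm{OPT}\le4kT$ and put $\eta=\epsilon T$. We keep the epochs of Section 5 and apply Lemma 4 with $\delta=\epsilon/k$.

Fix the set $S$ of seeds chosen so far, and call a lasso *free* if it avoids $S$. The marginal gain
$$g(y)=I(S\cup\{y\})-I(S)$$
is the mass of the free lassos containing $y$. It depends on what happens both before and after $y$, so the first node in a level set is no longer a sufficient candidate.

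### 6.1 Searching a Lasso

The *spliced gain* $g(y,y')$ is the marginal gain of $y$ in the network where row $y$ of $P$ is replaced by a point mass at $y'$.

**Lemma 6.** *Let $\mu$ be a path from $y$ to $y'\ne y$. The free lassos that contain $\mu$ as a subpath, and whose knot is not an interior node of $\mu$, have mass at most $p(\mu)\,g(y,y')$.*

*Proof.* Delete the interior of $\mu$ and insert the arrow $y\to y'$. This maps these lassos injectively to free lassos through $y$ in the modified network. It divides each weight by $p(\mu)$. ∎

Use $M=\lceil Kn/T\rceil$ implicit samples, independent of $S$ and with $S$ marked, to compute estimates $\hat g(y)$ and $\hat g(y,y')$. For the latter, temporarily set $\varphi(y)=y'$ in each sample. Either estimate takes $\tilde O(M)$ time. By Fact 1(a), w.h.p. all these estimates satisfy the following:

> (∗) A value of at most $5T$ is estimated to within $\eta$. A larger value has an estimate of at least $4T$.

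Let $h=\lceil\log_2n\rceil$. Take a free lasso $\Gamma$, a set $L\in\mathcal L$ and a uniform *shift* $s\in\{0,\dots,2^h-1\}$. Number the nodes of $\Gamma$ that lie in $L$, in order, as $z_s,z_{s+1},\dots$.

A *block* of *height* $j\le h$ is an integer interval $[i,i')\subseteq[0,2^{h+1})$ with $i'=i+2^j$ and $2^j\mid i$. It is *empty* if none of its integers numbers a node. It is *regular* if both of the following hold:

- the nodes $z_i$ and $z_{i'}$ exist;
- no node of $\Gamma$ from $z_i$ up to but excluding $z_{i'}$ is in $U$ or is the knot.

The *path* of a regular block is the part of $\Gamma$ from $z_i$ to $z_{i'}$. Sub-blocks of a regular block are regular. At each height, at most $|U\cap\Gamma|+3$ nonempty blocks are not regular.

Put $Z=\lceil512|\mathcal L|(h+1)\epsilon^{-3}\rceil=\tilde O(1)$, and let $\theta\in[5\eta,4T]$ be a threshold.

**Algorithm 2 (search on $\Gamma,s,L,\theta$).** Visit the two blocks of height $h$. To visit a nonempty block $[i,i')$:

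1. If $z_i$ exists and $\hat g(z_i)\ge\theta-4\eta$, end the search and return $z_i$.
2. If the block is regular and $\hat g(z_i,z_{i'})<\theta-\eta$, leave the block.
3. If the block is regular and was not left, count it. Give up the search if the count exceeds $Z$.
4. If the height is positive, visit both halves.

We must show that step 2 rarely loses a good node, and that step 3 rarely gives up.

### 6.2 Analysis of the Search

Say that a node $u=z_t$ is *hidden* if some regular block $[i,i')$ containing $t$ has $g(z_i,z_{i'})<\theta$.

**Lemma 7.** *Let $L=L(u)$. Averaged over the shift, the free lassos in which $u$ is hidden have mass at most $(1+\epsilon)\theta+\delta I_{\max}$.*

*Proof.* On every lasso containing $u$, the index $t$ of $u$ is uniform modulo $2^h$. We may therefore fix a residue $r$ and give each lasso the shift for which $t\equiv r$.

Put $r_j=r\bmod2^j$. The block of height $j$ containing $t$ starts $r_j$ nodes of $L$ before $u$, and ends $2^j-r_j$ nodes of $L$ after $u$. Both numbers are nondecreasing in $j$.

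For a lasso in which $u$ is hidden, take the lowest block that hides it. Let $\mu$ be the path of that block, and split it at $u$ into $\mu^-$ and $\mu^+$. The path $\mu^-$ is unchanged. By Lemma 4(a), the lassos with $|\mu^-|\ge d(u)$ have mass at most $\delta I_{\max}$.

Let $\mathcal M$ be the set of paths $\mu$ arising from the other lassos. By Lemma 6, those lassos have mass at most $\theta\sum_{\mu\in\mathcal M}p(\mu)$. If $\omega$ is an infinite random walk from $u$, then
$$\sum_{\mu\in\mathcal M}p(\mu)=\mathbb E_\omega\sum_{\substack{\mu\in\mathcal M\\ \mu^+\text{ is a prefix of }\omega}}p(\mu^-).$$

Fix $\omega$. Suppose that $\mu_1$ and $\mu_2$ occur in the inner sum, with heights $j_1$ and $j_2$, and that $\mu_1^-$ is a suffix of $\mu_2^-$. We claim that $\mu_1=\mu_2$.

If $j_1\le j_2$, consider a lasso that produced $\mu_2$. Its block of height $j_1$ containing $u$ is regular and has path exactly $\mu_1$. That block hides $u$, so minimality gives $j_1=j_2$ and $\mu_1=\mu_2$.

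If $j_1>j_2$, then $r_{j_1}\ge r_{j_2}$, while the suffix relation gives $r_{j_1}\le r_{j_2}$. Both paths start in $L$, so $\mu_1^-=\mu_2^-$. The previous case now applies with the roles exchanged.

The paths $\mu^-$ in the inner sum are thus distinct and suffix-free. Lemma 4(b) bounds that sum by $1+\epsilon$. ∎

Call a regular block *rising* if $g(z_i,z_{i'})>0$ and
$$g(z_i)\le(1-\epsilon/4)\,g(z_i,z_{i'}).$$
Under (∗), a block counted in step 3 has $g(z_i)\le\theta-3\eta$ and $g(z_i,z_{i'})\ge\theta-2\eta$. Since $\theta\le4T$, every counted block is rising.

**Lemma 8.** *Fix $L$ and a height $j$. Sum, over all free lassos, the weight of the lasso times its number of rising blocks of height $j$. The average of this sum over the shift is at most $128\,I(S)/\epsilon^2$.*

*Proof.* For a path $\pi$, let $\beta(\pi)$ be the probability that a lasso beginning with $\pi$ is free. Reveal the lasso from a start node $a$ one step at a time. The values of $\beta$ form a martingale in $[0,1]$, which ends at $1$ if the lasso is free and at $0$ otherwise.

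If $X$ and $X'$ are its values at two successive stopping times, then, conditionally on the past,
$$\mathbb E\big(\sqrt{X'}-\sqrt X\big)^2=2\sqrt X\,\big(\sqrt X-\mathbb E\sqrt{X'}\big)\le2\big(\sqrt X-\mathbb E\sqrt{X'}\big).$$
Use the times at which the lasso reaches a node $z_i$ with $2^j\mid i$, followed by the time at which it closes. The expected right-hand sides telescope to at most
$$2\big(\sqrt{\beta(a)}-\beta(a)\big)\le2(1-\beta(a)).$$
Moreover, $\sum_a(1-\beta(a))=I(S)$. Each node of $L$ on the lasso starts a block of height $j$ with probability $2^{-j}$ over the shift. Therefore
$$2^{-j}\sum_{y\in L}\sum_\pi p(\pi)\,\mathbb E\big(\sqrt{\beta'}-\sqrt{\beta(\pi)}\big)^2\le2I(S).\tag{3}$$
Here $\pi$ ranges over the paths that end at $y$ and avoid $S$. The variable $\beta'$ is the value of the martingale after $2^j$ further nodes of $L$, or at closing if that comes first.

Fix $y$. Generate the continuation of $\pi$ from an unrestricted walk $\omega$ starting at $y$, stopping when the lasso closes. Let $\mu$ be a path from $y$ that avoids $S$ and ends at its $2^j$-th node of $L$ after $y$. Call that last node $y'$. The events "$\omega$ begins with $\mu$" are disjoint and have probabilities $p(\mu)$.

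On such an event, $\beta'$ takes a value $\beta'(\pi,\mu)$. This value is $1$ if $\mu$ re-enters $\pi$, and is $\beta(\pi\mu)$ otherwise.

Let $f(\pi,y')$ be the probability that a walk from $y'$ avoids $S$ until it enters $\pi$ or repeats a node. Then $\beta'(\pi,\mu)\ge f(\pi,y')$. This is clear in the first case. In the second, the additional nodes of $\mu$ can only stop the walk earlier. Hence
$$\sum_\pi p(\pi)\beta'(\pi,\mu)\ \ge\ \sum_\pi p(\pi)f(\pi,y')=g(y,y'),\qquad\sum_\pi p(\pi)\beta(\pi)=g(y).$$
If $g(y)\le(1-\epsilon/4)g(y,y')$, the triangle inequality in $\ell_2$ gives
$$\sum_\pi p(\pi)\Big(\sqrt{\beta'(\pi,\mu)}-\sqrt{\beta(\pi)}\Big)^2\ \ge\ \Big(\sqrt{g(y,y')}-\sqrt{g(y)}\Big)^2\ \ge\ \frac{\epsilon^2}{64}\,g(y,y').$$
Substituting in (3), and summing only over the paths $\mu$ that satisfy this condition, yields
$$2^{-j}\sum_\mu p(\mu)\,g(y,y')\le128\,I(S)/\epsilon^2.$$
By Lemma 6, the left side bounds the sum in the statement. ∎

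### 6.3 Selecting the Seeds

One greedy step uses two independent collections of implicit samples, both independent of $S$:

- $M$ *evaluation samples*, which supply the estimates $\hat g$;
- $M'=\lceil Kn/(kT)\rceil$ *search samples*, each with a fresh shift.

Run Algorithm 2 on every free search lasso, for every $L\in\mathcal L$ and every multiple $\theta$ of $\eta$ in $[5\eta,4T]$. Add to $S$ a node returned for the largest threshold. If no node is returned, leave $S$ unchanged.

**Lemma 9.** *W.h.p. the step increases $I(S)$ by at least $(\mathrm{OPT}-I(S))/k-16\eta$.*

*Proof.* Put $\Delta=\mathrm{OPT}-I(S)$. Let $\theta$ be the largest multiple of $\eta$ that is at most $\Delta/k-10\eta$. If $\theta<5\eta$, the claimed increase is negative and there is nothing to prove. Otherwise $\theta$ is one of the thresholds tried.

Consider pairs of a free lasso and a shift, with masses averaged over the shift. The pairs whose lasso meets $O$ have mass at least $\Delta$. We discard some of them.

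For each $u\in O$ with $g(u)<\theta$, discard all pairs containing $u$. For each other $u\in O$, discard the pairs in which $u$ is hidden with respect to $L(u)$. By Lemma 7, each $u$ removes mass at most
$$(1+\epsilon)\theta+\delta\,\mathrm{OPT}\le\theta+8\eta.$$
Also discard the pairs that have more than $Z$ rising blocks for some $L$. By Lemma 8, Markov's inequality and $I(S)\le4kT$, these have mass at most $k\eta$.

The remaining mass is at least $\Delta-k(\theta+9\eta)\ge k\eta$. In expectation, at least $M'k\eta/n\ge\epsilon K$ search samples fall in this set, so w.h.p. one does.

That sample contains a node $u\in O$ which is not hidden and has $g(u)\ge\theta$. Under (∗), the search with $L(u)$ and $\theta$ does not give up, and step 2 leaves no block containing $u$. It therefore returns a node, at the latest when it tests $u$. Any node returned for a threshold of at least $\theta$ has gain at least $\theta-5\eta\ge\Delta/k-16\eta$. ∎

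**Theorem 2.** *Under the LT model, for every budget $k$, a $(1-1/e-\epsilon)$-approximate seed set can be maintained w.h.p. in $\tilde O(\min\{n^{3/4},n/k\})$ amortized time per update, after $\tilde O(m+n^{3/2})$ preprocessing.*

*Proof.* By Lemmas 1 and 3, it suffices to give a $T$-solver of cost $n^{3/4}$ for $n^{3/4}\le T\le n/k$. Put $\kappa=n/T$, so that $k\le\kappa\le n^{1/4}$.

Maintain $k$ independent groups, each with $M=\tilde O(\kappa)$ evaluation samples and $M'=\tilde O(\kappa/k)$ search samples. Mark $U$ and the sets of $\mathcal L$ in the search samples only.

At a call, start from $S=\emptyset$ and perform greedy step $i$ with group $i$. Mark the current $S$ in that group for the duration of the step. The set $S$ entering step $i$ is independent of group $i$, so Lemma 9 applies. The usual greedy recurrence gives
$$\mathrm{OPT}-I(S)\le(1-1/k)^k\,\mathrm{OPT}+16k\eta .$$
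Return $S$ and its estimated influence in the evaluation samples of any one group. Fact 1(b) gives (2).

It remains to bound the time.

- **Updates.** Each update redraws $\tilde O(k\kappa)$ arrows.
- **Epochs.** Computing $\mathcal L$ takes $\tilde O(nk)$ time. Writing its marks in the $\tilde O(\kappa)$ search samples takes $\tilde O(n\kappa)$ time. Together these cost $\tilde O(\sqrt n\,\kappa)$ per update.
- **Greedy steps.** One search visits $\tilde O(Z+|U\cap\Gamma|)$ blocks. Since $I_{\max}\le4kT$, w.h.p. every node lies on $O(K)$ search lassos of a group. A step therefore visits $\tilde O(M'+q)$ blocks in all, each in $\tilde O(M)$ time. Marking and unmarking $S$ takes $\tilde O(k\kappa)$ time.

A call consists of $k$ steps, so the solver has cost $O(\sqrt n\,\kappa+\kappa^2)=O(n^{3/4})$. Building its samples takes $\tilde O(nk\kappa)=\tilde O(n^{3/2})$ time. Finally, rescale $\epsilon$. ∎

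## 7. Tracking the Top-$k$ Individuals

Let $I^k$ be the $k$-th largest individual influence. The algorithm of [23] reports only nodes of influence at least $(1-O(\epsilon))I^k$. We show that, unlike the two preceding tasks, this task is hard.

We use a result of Abboud, Rubinstein and Williams [1], in the form quoted in [17, Theorem 4.2]. Let $\mathcal A$ and $\mathcal B$ be families of $N$ nonempty subsets of a universe of size $r=N^{o(1)}$, and let $t>1$ be a constant. Under SETH, taken here for randomized algorithms, it requires $N^{2-o(1)}$ time to distinguish the following two cases:

- some $A\in\mathcal A$ and $B\in\mathcal B$ satisfy $B\subseteq A$;
- all pairs satisfy $|A\cap B|<|B|/t$.

**Theorem 3.** *Assume SETH, and fix constants $c\ge1$ and $0<\gamma<1$. No algorithm with polynomial preprocessing and $O(n^{1-\gamma})$ amortized update time can maintain, for every given $k\le n^\gamma$, a list of $k$ distinct nodes that each have LT influence at least $I^k/c$.*

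*Proof.* Take $t=2c$, and pad the universe so that $r\ge4c$. Split $\mathcal A$ into groups of size $N'=N^\lambda$, for a small constant $\lambda>0$.

For each group, build a network with a hub $x$, with $r^2N'-1$ followers, with two nodes $y_j$ and $y_j'$ for each element $j$, and with one node for each set $A$ in the group. Given $B\in\mathcal B$, define $P$ as follows.

- Every follower moves to $x$ with probability $1$.
- For each $j$, the hub moves with probability $1/r$ to $y_j$ if $j\in B$, and to $y_j'$ otherwise.
- The node $y_j$ moves with probability $1/N'$ to each $A$ that contains $j$.
- All remaining probability is placed on self-loops.

Changing $B$ takes $O(r)$ weight updates.

The hub has influence $r^2N'$, and its $r$ targets each have influence $1+rN'$. A set node has influence
$$I_A=1+|A|/N'+r|A\cap B|.$$
All other nodes have influence $1$. For large $N$ and $k=r+2$, it follows that $I^k=\max_AI_A$.

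If $B\subseteq A$ for some $A$ in the group, then every listed node has influence at least $r|B|/c>1$. Some listed node is therefore a set node $A'$, and
$$|A'\cap B|\ge|B|/c-2/r\ge|B|/t.$$
Running through all $B$ and checking the listed sets thus distinguishes the two cases.

Since $n=(N')^{1+o(1)}$, the total time is $N^{1+O(\lambda)}+N^{2-\lambda\gamma+o(1)}$. This is truly subquadratic for small $\lambda$, a contradiction. ∎

## 8. Conclusions and Future Work

Under the LT model, both the most influential node and a $(1-1/e-\epsilon)$-approximate seed set can be tracked in truly sublinear time on every network. Under SETH, the list of the top $k$ individuals cannot. Both algorithms rely on PageRank level sets to find a good node without reading the long RR sets that contain it.

We do not know whether the exponents $1/2$ and $3/4$ are optimal, and we have no lower bound that excludes subpolynomial update time for either problem. Our guarantees also assume that the stream does not react to the reported nodes. Since recommending a user can change that user's ties, it would be valuable to remove this assumption.

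## References

[1] A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. FOCS, 2017.

[2] B. Bahmani, A. Chowdhury and A. Goel. Fast incremental and personalized PageRank. PVLDB 4(3), 2010.

[3] C. Borgs, M. Brautbar, J. Chayes and B. Lucier. Maximizing social influence in nearly optimal time. SODA, 2014.

[4] W. Chen, Y. Yuan and L. Zhang. Scalable influence maximization in social networks under the linear threshold model. ICDM, 2010.

[5] X. Chen and B. Peng. On the complexity of dynamic submodular maximization. STOC, 2022.

[6] Y. Cheng, Z. Jiang, K. Munagala and K. Wang. Group fairness in committee selection. EC, 2019.

[7] D. Durfee, Y. Gao, G. Goranci and R. Peng. Fully dynamic spectral vertex sparsifiers and applications. STOC, 2019.

[8] A. Goyal, W. Lu and L. V. S. Lakshmanan. SIMPATH: An efficient algorithm for influence maximization under the linear threshold model. ICDM, 2011.

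[9] Q. Guo, S. Wang, Z. Wei and M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. SIGMOD, 2020.

[10] M. Gupta and R. Peng. Fully dynamic $(1+\epsilon)$-approximate matchings. FOCS, 2013.

[11] S. Janson. Tail bounds for sums of geometric and exponential variables. Statistics & Probability Letters 135, 2018.

[12] R. Jayaram, J. Łącki, S. Mitrović, K. Onak and P. Sankowski. Dynamic PageRank: Algorithms and lower bounds. arXiv:2404.16267, 2024.

[13] D. Kempe, J. Kleinberg and É. Tardos. Maximizing the spread of influence through a social network. KDD, 2003.

[14] S. Lattanzi, S. Mitrović, A. Norouzi-Fard, J. Tarnawski and M. Zadimoghaddam. Fully dynamic algorithm for constrained submodular optimization. NeurIPS, 2020.

[15] M. Monemizadeh. Dynamic submodular maximization. NeurIPS, 2020.

[16] N. Ohsaka, T. Akiba, Y. Yoshida and K. Kawarabayashi. Dynamic influence analysis in evolving networks. PVLDB 9(12), 2016.

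[17] B. Peng. Dynamic influence maximization. NeurIPS, 2021. arXiv:2110.12602.

[18] R. Peng, S. Sachdeva, J. Yang and Y. Zhao. Fully dynamic random-walk quantities on undirected expanders and $\kappa$-uniform directed graphs. arXiv:2610.17712, 2026.

[19] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[20] D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. JCSS 26(3), 1983.

[21] Y. Tang, Y. Shi and X. Xiao. Influence maximization in near-linear time: A martingale approach. SIGMOD, 2015.

[22] Y. Yang, Z. Wang, J. Pei and E. Chen. Tracking influential nodes in dynamic networks. arXiv:1602.04490, 2016.

[23] Y. Yang, Z. Wang, T. Jin, J. Pei and E. Chen. Tracking top-k influential vertices in dynamic networks. arXiv:1803.01499, 2018.

[24] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.
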